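# Three States, Two Hard Endpoints: NP-Completeness of Exact Multistage Harm Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The transition kernels of a patient simulator confine the probability of counterfactual harm to an interval. Under independent stage noises and common care, Qi and Xiong gave this interval in closed form when one three-valued state is followed by any number of binary states. We show that no efficient exact formula extends theirs to ternary continuations, unless P = NP. With three states per visit, time-varying kernels and an unrestricted number of visits, comparing either sharp endpoint with a rational threshold is NP-complete. For the upper endpoint, one fixed rate matrix suffices and only the step lengths vary. Suitable step lengths also give that endpoint $2^h$ affine pieces after $h$ steps, with no complexity assumption. The lower endpoint stays hard when every transition probability is $0$, $1/2$ or $1$, and also when every transition probability is at least $1/4$. On both classes we compute the upper endpoint exactly in polynomial time. The hardness concerns exact values: additive approximation remains efficient.

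## 1 Introduction

A causal audit of a patient simulator asks how many patients could have an adverse outcome under one initial treatment and avoid it under another. The kernels leave this number undetermined, so the audit reports its sharp range. Along binary chains, the range follows from a product over the steps [2]. Qi and Xiong [1] solved one three-valued mediator and attached a binary continuation to it. They left multivalued trajectories unsolved. The first open case has three states at every visit, where each step, taken alone, is a linear program of constant size.

For example, suppose that state 1 moves to state 3 with small probability $e$, while states 2 and 3 each move to the other with probability $3e$. Some pair of counterfactual trajectories must then sometimes merge. One mechanism merges only the pair $\{1,2\}$, with probability $e$. Another merges only $\{2,3\}$, with probability $2e$. Which permits more harm depends on the choices at both earlier and later visits. Theorem 2 shows that these choices can encode PARTITION.

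The lower endpoint is hard as well (Theorem 4). In two stages it is the easy one: it is a transport problem for every number of states, while the upper endpoint is NP-hard when the number of states grows [1]. Over many stages this asymmetry can reverse. For three-state chains driven by fair coins, the lower endpoint is NP-hard and the upper endpoint takes quadratically many arithmetic operations.

All results assume independent stage noises, common care and known kernels that may vary with time. Table 1 lists the classes and the status of each endpoint.

## 2 Model and a three-dimensional summary

The entrance states $S_0^A,S_0^B\in\{1,2,3\}$ have laws $\alpha,\beta$ and an arbitrary coupling. For $a\in\{A,B\}$ and $t=1,\dots,h$, let
$$S_t^a=F_t(S_{t-1}^a),\qquad Y^a=Z_{S_h^a}.$$
Here $F_t$ is a random map with $\Pr(F_t(i)=k)=K_t(i,k)$, and $Z\in\{0,1\}^3$ has mean $p$. The entrance pair, the maps and $Z$ are mutually independent. A *mechanism* for step $t$ is a law of $F_t$. We write a map as the word $F(1)F(2)F(3)$.

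Given $\alpha,\beta,K_1,\dots,K_h,p$, the sharp endpoints $L$ and $U$ are the minimum and maximum of
$$H=\Pr(Y^A=1,Y^B=0)=\tfrac12(\Delta+D),\tag{1}$$
where $\Delta=(\alpha-\beta)K_1\cdots K_hp$ is known and $D=\Pr(Y^A\ne Y^B)$. Vectors are rows, except for terminal vectors such as $p$.

The decision problems are "$U\ge\lambda$?" and "$L\le\lambda$?", with rational inputs in binary. Both are in NP. Indeed, $H$ is multilinear on a product of polytopes of bounded dimension, so a tuple of vertices attains each extremum and is a short certificate. We reduce from PARTITION, which asks whether given positive integers split into two groups of equal sum and is NP-complete [3].

At a given time, put
$$x_{ij}=\Pr(\{S^A,S^B\}=\{i,j\}),\qquad y_i=x_{ij}+x_{ik},$$
for distinct $i,j,k$. Thus $y_i$ is the probability that exactly one trajectory is in state $i$. It determines $x$ through $x_{ij}=(y_i+y_j-y_k)/2$.

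**Lemma 1 (Update and monotonicity).** A step with kernel $K$ changes $y$ to
$$y'_k=(yK)_k-2\sum_{i<j}x_{ij}\Pr(F(i)=F(j)=k).\tag{2}$$
If all later mechanisms and the law of $Z$ are fixed, then $D=\sum_ka_ky'_k$, with coefficients $a_k\ge0$ depending only on those laws.

*Proof.* Equal states stay equal. Exactly one of $i,j$ moves to $k$ with probability $K(i,k)+K(j,k)-2\Pr(F(i)=F(j)=k)$, which gives (2). The later responses compose to a random map into $\{0,1\}$, independent of the current pair. That map is constant or separates one state from the other two. Let $a_k$ be the probability that it separates $k$. ∎

**Replacement.** Suppose that, at the current $y$, every mechanism's output is coordinatewise at most a convex combination of the outputs of some listed mechanisms. By Lemma 1, a listed mechanism can be substituted at this step without decreasing $D$. We apply this in time order. The reversed inequality gives the same principle for minimization.

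**Two facts from [1, Appendix C].** First, any two laws $\mu,\nu$ have a coupling whose diagonal entries all equal their lower bounds $(\mu_k+\nu_k-1)_+$. Hence the entrance can maximize all coordinates of $y$ at once:
$$y_k=\min(\alpha_k+\beta_k,\,2-\alpha_k-\beta_k).\tag{3}$$
Second, put $u_{ij}=\min(p_i+p_j,2-p_i-p_j)$ and $x_{\min}=\min_{i<j}x_{ij}$. For a given final $x$, the maximum over the law of $Z$ is
$$\max D=\sum_{i<j}x_{ij}u_{ij}-x_{\min}(u_{12}+u_{13}+u_{23}-2)_+.\tag{4}$$

## 3 The upper endpoint is hard for one fixed rate matrix

Fix
$$G=\begin{pmatrix}-1&0&1\\0&-3&3\\0&3&-3\end{pmatrix},\qquad p=\tfrac19(0,4,5)^{T}.\tag{5}$$

**Theorem 2 (Upper endpoint).** Deciding whether $U\ge\lambda$ is NP-complete for three-state chains. This holds even when $p$ is given by (5), $\alpha=\beta=(81,7,79)/167$, and $K_t=I+e_tG$, so that the input consists only of $\lambda$ and the rational step lengths $e_1,\dots,e_h$.

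In these instances the two arms have the same law for their entire trajectories.

**Why a partition appears.** Replacement leaves only the two mechanisms from the introduction. Let $E=\sum_te_t$, and let $s$ be the total length of the steps using the second mechanism. The entrance and terminal risks are chosen so that the mechanisms tie to first order in the step lengths. At second order, two steps contribute more when they use different mechanisms, in either order. The leading term that depends on the choices is therefore a positive multiple of $s(E-s)$. It is largest when the lengths split evenly. Appendix A gives the full proof.

The same expansion yields an unconditional bound.

**Theorem 3 (Exponentially many witnesses).** For every $h\ge1$, there are rational step lengths of $O(h)$ bits each in model (5), and a line segment of entrance laws $\alpha=\beta$, on which $U$ has exactly $2^h$ affine pieces. Any collection of laws for $(F_1,\dots,F_h,Z)$ that contains a maximizer for each entrance on this segment has at least $2^h$ members.

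For the binary continuation in [1, Section 5.1], one choice of the binary mechanisms is optimal for every entrance, and the number of pieces is bounded independently of $h$.

## 4 The lower endpoint is hard with fair coins

Call a kernel *fair-coin* if all its entries lie in $\{0,\tfrac12,1\}$. Let $J$ be the kernel with all entries $1/3$.

**Theorem 4 (Lower endpoint).** Fix a rational $\gamma\in[0,1)$. Deciding whether $L\le\lambda$ is NP-complete for three-state chains with
$$\alpha=(0,1,0),\qquad\beta=(\tfrac12,0,\tfrac12),\qquad p=(0,1,0)^T,$$
in which every kernel has the form $(1-\gamma)K+\gamma J$ with $K$ fair-coin.

The kernels thus come from a fixed finite list. At $\gamma=0$ they are fair-coin. At $\gamma=3/4$ their entries lie in $\{1/4,3/8,1/2\}$. Larger $\gamma$ puts every entry arbitrarily close to $1/3$.

**Proof idea.** A step with only one random row has a unique mechanism. Sequences of such steps can write any binary fraction into the pair probabilities. We combine them with the kernel that sends each state uniformly to the other two, where no mechanism merges all three pairs as often as possible. The resulting block acts on two pair probabilities and must enlarge one of them at the expense of the other, by a prescribed amount. Disagreement is smallest when these amounts balance. Appendix B gives the blocks and the error bounds.

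## 5 Extensions that remain tractable

### 5.1 Iterating the three-state formula

Let $\kappa_k$ be the sum of column $k$ of $K$. When all entries are at least $1/4$, applying (4) to each column gives the update
$$y'_k=(yK)_k-2x_{\min}(\kappa_k-1)_+.\tag{6}$$

**Proposition 5 (Exact recursion from one quarter).** If every entry of every $K_t$ is at least $1/4$, then starting from (3), iterating (6), and finishing with (4) and (1) gives $U$. For every $\theta<1/4$, this recursion strictly exceeds $U$ on some one-step instance whose kernel entries are all at least $\theta$.

### 5.2 Fair-coin chains

**Proposition 6 (Fair-coin upper endpoint).** If every $K_t$ is fair-coin, then $U$ can be computed in polynomial time, using $O(h^2)$ arithmetic operations, for arbitrary rational $\alpha,\beta,p$.

Up to relabeling, only one fair-coin kernel presents a trade-off to the maximizer, and one of its two options always outputs a multiple of the same vector. Appendix C proves both propositions.

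### 5.3 Additive approximation

A standard rounding argument approximates both endpoints of any three-state chain. Each step has boundedly many vertex mechanisms, and each acts on $x$ by a substochastic matrix. Propagate all reachable vectors, rounding their coordinates down to multiples of $\varepsilon/(3h+3)$ at the entrance and after every step. Only $O((h/\varepsilon)^3)$ vectors remain at any time. Substochastic matrices do not increase $\ell_1$ error, so the final error in $D$ is at most $\varepsilon$.

## 6 Related work

Dawid, Humphreys and Musio [2] proved the product rule for binary mediator chains. With unobserved mediators, their probability of causation is $H$ divided by the known risk $\Pr(Y^A=1)$. Theorems 2 and 4 therefore apply to its ternary analogue. Qi and Xiong [1] exploit the fact that every nontrivial cut of three states isolates one state, and Lemma 1 rests on the same observation. They also reduce from PARTITION, for the two-stage upper endpoint, using one state per integer. We know of no published hardness result for these chain bounds with a bounded number of states.

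Zaffalon et al. [4] prove NP-hardness of causal inference on polytrees when structural equations are supplied. Mauá et al. [5] prove hardness for credal trees with small variable domains. Such reductions can design the equations or the local uncertainty sets. Here only kernels can be specified, and every compatible random map is allowed. Section 5.3 follows the approximation method for credal networks in [6].

Haugh and Singal [7] bound dynamic counterfactuals by polynomial optimization. Conditioning on a complete factual trajectory makes the problem easier. Lally et al. [8] obtain closed-form transition bounds, and Zhou and Sun [9] give a sharp backward recursion for chains with any number of states. Our theorems rule out a comparably efficient exact method for unobserved ternary mediators, unless P = NP.

Mechanisms are the grand couplings studied by Grimmett and Holmes [10]. The rows of the kernel $T$ in Appendix B are the standard example of three laws without a simultaneous maximal coupling; see [11].

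## 7 Limitations

**Table 1.** Exact endpoints under independent noises and common care. "Hard" means that the threshold problem is NP-complete.

| Continuation | Lower endpoint | Upper endpoint |
|---|---|---|
| Binary [1, 2] | Product formula | Product formula |
| Ternary, fair-coin | Hard | $O(h^2)$ operations |
| Ternary, entries at least $1/4$ | Hard | Recursion (6) |
| Ternary, unrestricted | Hard | Hard, already for $I+e_tG$ |

The reductions separate exponentially close values. They limit exact formulas and exact certificates, and Section 5.3 shows that they do not obstruct an audit with a numerical tolerance. The instances are mathematical constructions with no clinical calibration. We do not settle the case of a single repeated kernel, or the upper endpoint for an arbitrary fixed finite list of kernels.

## References

[1] Y. Qi and X. Xiong. Same predictions, different harms: Causal auditing of patient world models. arXiv:2610.05198, 2026.

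[2] A. P. Dawid, M. Humphreys and M. Musio. Bounding causes of effects with mediators. *Sociological Methods & Research* 53:28–56, 2024.

[3] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[4] M. Zaffalon, A. Antonucci, R. Cabañas, D. Huber and D. Azzimonti. Efficient computation of counterfactual bounds. arXiv:2307.08304, 2023.

[5] D. D. Mauá, C. P. de Campos, A. Benavoli and A. Antonucci. Probabilistic inference in credal networks: New complexity results. *JAIR* 50, 2014.

[6] D. D. Mauá, C. P. de Campos and M. Zaffalon. Updating credal networks is approximable in polynomial time. *International Journal of Approximate Reasoning* 53, 2012.

[7] M. Haugh and R. Singal. Counterfactual analysis in dynamic latent-state models. *ICML*, 2023.

[8] J. Lally, M. Kazemi and N. Paoletti. Robust counterfactual inference in Markov decision processes. *AAMAS*, 2026.

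[9] L. Zhou and X. Sun. Sharp bounds for posterior causal attribution given complete factual records. arXiv:2611.11307, 2026.

[10] G. R. Grimmett and M. Holmes. Coalescence in Markov chains. arXiv:2510.13572, 2025.

[11] O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

## Appendix A. The upper-endpoint construction

Given positive integers $c_1,\dots,c_h$ with sum $W$, set
$$\tau=10^{-6}W^{-3},\qquad e_t=\tau c_t,\qquad E=\tau W\le10^{-6}.$$
For $|\xi|\le4E$, take
$$\alpha=\beta=(81,\ 7+\xi/2,\ 79-\xi/2)/167.$$
Then $\Delta=0$. Theorem 2 uses $\xi=0$. We order pair coordinates as $12,13,23$.

**Entrance and terminal response.** Put $v=(9,153,5)$ and $v_\xi=v+\xi(1,-1,0)$. The symmetric coupling with $x=v_\xi/167$ has zero diagonal and the required marginals. It attains $y_k=\alpha_k+\beta_k$ for every $k$, so it is optimal for every continuation.

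At the terminal step, $\Pr(Z_i\ne Z_j)\le p_i+p_j$. Making the events $\{Z_i=1\}$ disjoint attains all three bounds. Thus we may take $D=x\ell/9$, where $\ell=(4,5,9)^T$.

**Two mechanisms.** The following laws both have kernel $I+eG$. The remaining probability goes to the identity map.

- Mechanism $\mathsf P$ uses $332$ with probability $e$ and $132$ with probability $2e$.
- Mechanism $\mathsf R$ uses $322$ and $133$ with probability $e$ each, and $132$ with probability $2e$.

They multiply $x$ on the right by $I+eP$ and $I+eR$, respectively, where
$$P=\begin{pmatrix}-3&2&0\\2&-3&1\\0&0&0\end{pmatrix},\qquad R=\begin{pmatrix}-4&3&1\\2&-3&1\\0&0&-2\end{pmatrix}.$$
Both matrices have absolute row sums at most $8$. Any sequence of these steps therefore moves $x$ by at most $8E$ in $\ell_1$. In particular, $x_{13}\ge x_{12}$ throughout.

**No other mechanism is needed.** For an arbitrary mechanism, let
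$$r=\Pr(F(2)=F(3)=2),\qquad q_j=\Pr(F(1)=F(j)=3)\quad(j=2,3).$$
States 2 and 3 stay in $\{2,3\}$, and on average exactly one of them moves to 2. Hence $\Pr(F(2)=F(3)=3)=r$ as well. If $F(1)=3$, then either another state moves to 3 or both move to 2. Thus $q_2+q_3+r\ge e$.

Put $r'=\min(r,e)$. When $x_{13}\ge x_{12}$, equation (2) gives
$$
\begin{aligned}
\tfrac12(yK-y')&=(0,\ rx_{23},\ q_2x_{12}+q_3x_{13}+rx_{23})\\
&\ge(1-r'/e)\,(0,0,ex_{12})+(r'/e)\,(0,ex_{23},ex_{23}).
\end{aligned}
$$
The last two vectors are the values of the left side under $\mathsf P$ and $\mathsf R$. Replacement in time order now gives
$$U=\frac1{3006}\max_{A\subseteq\{1,\dots,h\}}\Phi_A(\xi),\qquad \Phi_A(\xi)=v_\xi\prod_{t=1}^h(I+e_tX_t)\,\ell,\tag{7}$$
where $X_t=R$ for $t\in A$ and $X_t=P$ otherwise.

**Expansion.** Direct multiplication gives
$$vP=(279,-441,153),\qquad vR=(270,-432,152),$$
$$P\ell=(-2,2,0)^T,\qquad R\ell=(8,2,-18)^T.$$
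Consequently $v\ell=846$ and
$$vP\ell=vR\ell=288,\qquad vP^2\ell=vR^2\ell=-1440,\qquad vPR\ell=vRP\ell=-1404.$$
With $s=\sum_{t\in A}e_t$, we obtain
$$\Phi_A(\xi)=846+288E-1440\sum_{t<t'}e_te_{t'}+36s(E-s)+\xi(10s-4E-1)+\mathcal E.\tag{8}$$
Since $\|v\|_1=167$ and $\|\ell\|_\infty=9$, the omitted terms satisfy
$$|\mathcal E|\le1503\sum_{k\ge3}\frac{(8E)^k}{k!}+18|\xi|\sum_{k\ge2}\frac{(8E)^k}{k!}\le2\cdot10^5E^3=\frac{\tau^2}5.$$

**Proof of Theorem 2.** Set $\xi=0$ and
$$\Phi_*=846+288E-1440\sum_{t<t'}e_te_{t'}+9E^2.$$
Then (8) reads $\Phi_A=\Phi_*-9(2s-E)^2+\mathcal E$. An equal partition gives $\Phi_A\ge\Phi_*-\tau^2/5$. If there is none, then $|2s-E|\ge\tau$ for every $A$, so $\Phi_A<\Phi_*-8\tau^2$. Therefore
$$U\ge(\Phi_*-4\tau^2)/3006$$
holds exactly when an equal partition exists. All numbers have polynomial bit length. ∎

**Proof of Theorem 3.** Take $c_t=2^{t-1}$, so that the $2^h$ values of $s$ are distinct multiples of $\tau$. Up to $\mathcal E$ and terms independent of $A$, expression (8) equals
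$$-36\,(s-E/2-5\xi/36)^2.$$
For a given $A$, choose $\xi=\frac{36}5(s-E/2)$, which lies inside $(-4E,4E)$. At this point $\Phi_A$ exceeds every competitor by at least $36\tau^2-2\tau^2/5$. Each of the $2^h$ affine functions in (7) is therefore the unique maximum on an open interval.

A fixed continuation, with its optimal entrance coupling, gives an affine function of $\xi$. A finite collection that attains $U$ throughout the segment must include each of these $2^h$ functions. ∎

## Appendix B. The lower-endpoint construction

### B.1 Steps and their minimizing mechanisms

First let $\gamma=0$. The *move* $i\to j$ sends state $i$ to $j$ with probability $1/2$ and otherwise changes nothing. Moves and permutations have unique mechanisms. We use two further kernels:
$$V=\begin{pmatrix}0&1&0\\ \frac12&0&\frac12\\ \frac12&\frac12&0\end{pmatrix},\qquad T=\begin{pmatrix}0&\frac12&\frac12\\ \frac12&0&\frac12\\ \frac12&\frac12&0\end{pmatrix}.$$

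For $V$, take the even mixture of $211$ and $232$. For each $k$, the three events $\{F(i)=k\}$ are nested. Every merging probability in (2) is therefore maximal, and this mechanism minimizes every coordinate of $y'$. Its output is
$$(x'_{12},x'_{13},x'_{23})=(y_1/2,\ 0,\ y_2/2).\tag{9}$$

For $T$, let $\mu_k$ be the probability that both states $i,j\ne k$ move to $k$. Equation (2) becomes
$$y'_k=y_k/2+(1-2\mu_k)x_{ij}.\tag{10}$$
We have $\mu_k\le1/2$. The three merging events are disjoint, so $\sum_k\mu_k\le1$. The numbers $1-2\mu_k$ are thus nonnegative and sum to at least one. Hence $y'$ is at least a convex combination of the three vectors
$$y/2+x_{ij}\mathbf e_k\qquad(\text{option }k),$$
where $\mathbf e_k$ is a coordinate vector. Option 3 is attained by the even mixture of $311$ and $232$, and the others follow by symmetry. By replacement, a minimizer uses (9) at each $V$ and one option at each $T$.

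**Adding uniform noise.** For $\gamma>0$, mix each listed mechanism with a uniformly chosen constant map, giving the latter weight $\gamma$. This multiplies its output by $1-\gamma$. For moves, permutations and $V$, the events in each column are nested after mixing, so the result is coordinatewise minimal.

For the mixed version of $T$, a pair containing $k$ merges at $k$ with probability at most $\gamma/3$. Write the probability for the remaining pair as $\gamma/3+(1-\gamma)\mu_k$. Again $\mu_k\le1/2$ and $\sum_k\mu_k\le1$. By (2), $y'_k$ is at least $1-\gamma$ times the right side of (10), so the three mixed options suffice.

The minimum of $D$ is therefore multiplied by exactly $(1-\gamma)^h$. It remains to treat $\gamma=0$.

### B.2 Subroutines

When $x_{13}=0$, write $z=(z_1,z_2)=(x_{12},x_{23})$. The symbol $\propto$ omits a known power of two that does not depend on the options chosen. Parameters $\theta,n\in[0,1)$ are binary fractions with $b$ digits.

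**Halving.** When $x_{13}=0$, the move $1\to2$ halves only $z_1$, and the move $3\to2$ halves only $z_2$.

**Expand($\theta$).** First halve $z_2$ a total of $b$ times. Each of the moves $1\to2$ and $2\to1$ halves $x_{12}$ and preserves $x_{13}+x_{23}$. They change the fraction $f=x_{13}/(x_{13}+x_{23})$ to $f/2$ and $(1+f)/2$, respectively. Apply $b$ such moves, following the digits of $\theta$ from least to most significant. The result is
$$x\propto(z_1,\ \theta z_2,\ (1-\theta)z_2),\qquad y\propto(z_1+\theta z_2,\ z_1+(1-\theta)z_2,\ z_2).$$

**Read($\theta$).** The move $2\to1$ replaces $y_1$ by $(y_1+y_3)/2$ and preserves $y_3$. The move $2\to3$ replaces $y_3$ by that average and preserves $y_1$. Both halve $y_2$. By bisection, $b$ such moves turn $y_1$ into $(1-\theta)y_1+\theta y_3$. Then apply $V$ and halve $z_1$ a total of $b$ times. In terms of the input $y$,
$$z\propto((1-\theta)y_1+\theta y_3,\ y_2).$$

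**Shear($n$).** Apply Expand($n$), exchange states 2 and 3, and apply $V$. This gives $z'\propto(z_1+nz_2,\ z_2)$.

**One block.** Apply, in order, Shear($n$), Expand($\theta$), $T$, Read($\theta$) and Shear($n$). Up to a power of two, the middle three operations multiply $z$ on the right by
$$\begin{pmatrix}1-\theta&1\\ \theta(2-\theta)&1-\theta\end{pmatrix},$$
with one entry increased. Option 3 adds $2\theta$ to entry $(1,1)$. Option 2 adds $2\theta$ to entry $(2,2)$. Option 1 adds $2(1-\theta)^2$ to entry $(2,1)$.

Including both shears, options 3 and 2 give
$$M^\sigma=\begin{pmatrix}1+n+\sigma\theta&1\\(1+n)^2-(1-\theta)^2&1+n-\sigma\theta\end{pmatrix},\qquad\sigma=+1,\,-1.\tag{11}$$
Option 1 gives a nonnegative matrix with diagonal entries at least $1-\theta$ and entry $(2,1)$ at least $1$.

### B.3 Proof of Theorem 4

Let $c_1,\dots,c_m$ be positive integers with sum $W$. Let $g$ be the largest power of two not exceeding $1/(100W^3)$, and set
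$$\tau=g^3,\qquad\theta_j=\tau c_j,\qquad 2^{-b}=g^8,\qquad d_j=\sqrt{g^2+(1-\theta_j)^2}.$$
Since $\theta_j\le g^2/100$, we have $1\le d_j\le1+g^2$. Let $n_j$ be $d_j-1$ rounded down to $b$ binary digits.

The entrance coupling is unique and gives $z=(1/2,1/2)$. Halve $z_1$ until $z\propto(g,1)$. Apply the $m$ blocks with parameters $(\theta_j,n_j)$. Finally, multiply $z_2$ by $g$ through halving. The terminal response gives $D=y_2=z_1+z_2$. This chain has $O(mb)$ fair-coin steps, and
$$D\propto\Psi:=\frac1{2g}\,(g,1)\,M_1\cdots M_m\,(1,g)^T,$$
where $M_j$ is the matrix of the option chosen in block $j$.

**Excluding option 1.** Put $\widetilde M_j=\operatorname{diag}(g,1)\,M_j\operatorname{diag}(1/g,1)$, so that
$$\Psi=\tfrac12(1,1)\,\widetilde M_1\cdots\widetilde M_m\,(1,1)^T.$$
If $n_j$ were exactly $d_j-1$, then (11) would give
$$\widetilde M_j=\begin{pmatrix}d_j+\sigma_j\theta_j&g\\g&d_j-\sigma_j\theta_j\end{pmatrix}.\tag{12}$$
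These matrices have row sums at most $1+2g$, and rounding can only decrease their entries. Every choice of signs therefore gives $\Psi\le(1+2g)^m<2$. Using option 1 anywhere gives
$$\Psi\ge\frac1{2g}\prod_j(1-\theta_j)>2.$$
Thus a minimizer uses only signs.

**The rounding error.** Rounding changes each matrix (12) by at most $4g^7$ in maximum absolute row sum. By telescoping, it changes $\Psi$ by at most
$$4mg^7(1+2g)^m\le\tau^2/20.$$

**Expansion.** In the orthonormal basis $(1,\pm1)/\sqrt2$, matrix (12) becomes
$$(d_j+g)\begin{pmatrix}1&\sigma_jr_j\\ \sigma_jr_j&\omega_j\end{pmatrix},\qquad r_j=\frac{\theta_j}{d_j+g},\quad\omega_j=\frac{d_j-g}{d_j+g}.$$
Both $r_j/\theta_j$ and $\omega_j$ lie in $[1-2g,1]$. The unrounded value of $\Psi$ is the $(1,1)$ entry of the product. Divide it by $\Pi=\prod_j(d_j+g)\ge1$ and expand by the number of off-diagonal factors, which must be even.

The term with no such factor is $1$. The terms with two sum to
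$$\sum_{i<j}\sigma_i\sigma_jr_ir_j\prod_{i<k<j}\omega_k.$$
This differs from $\sum_{i<j}\sigma_i\sigma_j\theta_i\theta_j$ by at most $mg(\tau W)^2\le\tau^2/100$. The terms with four or more have total absolute value at most $(\tau W)^4\le\tau^2/100$. Including the rounding error, we conclude that
$$\left|\frac\Psi\Pi-B-\frac{\tau^2}2\Big(\sum_j\sigma_jc_j\Big)^2\right|\le\frac{\tau^2}{10},\qquad B=1-\frac{\tau^2}2\sum_jc_j^2.$$

An equal partition gives $\min\Psi\le\Pi(B+\tau^2/10)$. If there is none, then $\min\Psi\ge\Pi(B+2\tau^2/5)$. Computing the square roots $d_j$ to polynomially many digits yields a rational number strictly between these bounds. The known scale factor and (1) convert it into a threshold for $L$. ∎

## Appendix C. The tractable upper endpoints

**Proof of Proposition 5.** For any kernel, Bonferroni's inequality gives
$$\sum_{i<j}\Pr(F(i)=F(j)=k)\ge(\kappa_k-1)_+.$$
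By (2), the right side of (6) is therefore an upper bound in each coordinate. By replacement, it suffices to attain all three bounds together when the entries lie in $[1/4,1/2]$.

The column sums total $3$. Choose amounts $\phi_{rl}\ge0$ with
$$\sum_l\phi_{rl}=(1-\kappa_r)_+,\qquad\sum_r\phi_{rl}=(\kappa_l-1)_+.$$
Each amount is at most $1/4$, since $\kappa_r\ge3/4$. Fix a pair of mass $x_{\min}$, and let $j$ be the remaining state. With probability $\phi_{rl}$, send this pair to $l$ and send $j$ to the state outside $\{r,l\}$.

These maps use at most $1/4$ from each entry of row $j$, because the destination of $j$ determines the transfer. From any other row $i$, they use $(\kappa_l-1)_+$ in column $l$. This is at most $K(i,l)$, since the other two entries of that column sum to at most one. The unused part of $K$ is nonnegative, with all row and column sums equal to $1-\sum\phi_{rl}$. By Birkhoff's theorem it is a nonnegative combination of permutation matrices. Permutations cause no merging, so the resulting mechanism attains (6).

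For the second claim, we may increase $\theta$ so that $1/5\le\theta<1/4$. Take
$$K=\begin{pmatrix}1-2\theta&\theta&\theta\\ \frac{1-\theta}2&\frac{1-\theta}2&\theta\\ \frac{1-\theta}2&\frac{1-\theta}2&\theta\end{pmatrix},\qquad\alpha=\beta=(0.4,0.3,0.3),\qquad p_i=\tfrac13.$$
Then (3) gives $x=(0.4,0.4,0.2)$, and (4) equals $\frac13\sum_ky'_k$. Sharpness would require equality in every coordinate of (6).

Since $\kappa_2=1$, equality in coordinate 2 forces exactly one state to move to 2, almost surely. Since $\kappa_1=2-3\theta$ and $\{2,3\}$ is the unique lightest pair, equality in coordinate 1 forces $\Pr(F(2)=F(3)=1)=1-3\theta$. On that event $F(1)=2$. Hence $1-3\theta\le\theta$, a contradiction. ∎

**Proof of Proposition 6.** Each row is deterministic or uniform on two states. In three cases, one mechanism maximizes all coordinates of $y'$.

- If some row is deterministic, only the coupling of the other two rows matters. Use their coupling with minimal diagonal.
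- If the rows have three distinct two-point supports, the kernel is doubly stochastic. Use a mixture of permutations.
- If all rows have the same two-point support, the two corresponding coordinates of $y'$ are equal and at most $\max_iy_i$. Always separate a maximizing state from the other two.

In the remaining case, relabel inputs and outputs so that row 1 is uniform on $\{1,3\}$ and rows 2 and 3 are uniform on $\{1,2\}$. The even mixture of $122$ and $311$ gives
$$y^{\rm I}=y_1\,(1,\tfrac12,\tfrac12).$$
The better of the even mixtures of $\{112,321\}$ and $\{121,312\}$ gives
$$y^{\rm II}=\big(\max(y_2,y_3),\ (y_2+y_3)/2,\ y_1/2\big).$$

For any mechanism, put $s=\Pr(F(2)=F(3))$. By (2), $y'_3=y_1/2$ and $y'_2=(y_2+y_3)/2-sx_{23}$. If $F(2)=F(3)$, the cut defined by $F^{-1}(1)$ is trivial or isolates state 1. Otherwise it isolates state 2 or state 3. Hence
$$y'\le s\,y^{\rm I}+(1-s)\,y^{\rm II},$$
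and these two options suffice.

Start with the vector (3) and propagate a list of candidates. At a step of the last type, all successors $y^{\rm I}$ are proportional, so Lemma 1 lets us keep only the largest. The list therefore grows by at most one vector per step. Applying (4) to the final list gives $U$ in $O(h^2)$ operations on numbers of polynomial bit length. ∎
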